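# Critical Cable Lengths for Parking a Slung Payload with Nonnegative Thrusts under Single-Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a quadrotor that has lost one rotor can park a slung payload, i.e., bring it to rest at a given point, with rotors that cannot reverse. The model has rotational damping on the vehicle and no other drag. We assume that the pitch and yaw inertias differ and that two rotors can lift more than the total weight. In unbounded airspace, parking is possible in finite time, with a taut cable, from every state at which the cable can be taut. Local stabilization of the parked state, modulo heading, depends on the cable length $L$. Let $L^*$ be the length at which the pendulum frequency equals the spin rate forced by the failure. Smooth static feedback achieves exponential stability exactly when $L\notin\{L^*/4,L^*\}$. At $L^*/4$, Lipschitz feedback achieves it. At $L^*$, no controller of any kind does. At both lengths, smooth feedback still gives decay of order $t^{-1/2}$. We also bound the local parking time and quadratic cost from above and below, uniformly for $L$ near $L^*$.

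## I. Introduction

A slung payload system (SPS) consists of an unmanned aerial vehicle (UAV) and a load suspended from it by a cable [1]. After a rotor failure, a natural task is to hold the load still so that it can be set down. Two features make this delicate. The UAV must spin, so a torque fixed in its body acts on the pendulum as a periodic forcing. Moreover, the rotor opposite the failed one must be at zero thrust, so it can correct errors in one direction only. In this paper, we determine when these features together obstruct stabilization.

Complete rotor failure is well studied for UAVs without a load. The designs in [2]–[4] give up heading control and use feedback linearization. Mueller and D'Andrea [5], [6] stabilize spinning solutions by linear feedback, including flight on two opposite rotors. Recovery from large upsets is treated in [7], and the effect of thrust signs on hexacopter controllability in [8]. However, none of these models contains a pendulum. The closest work is that of Al Lawati and Akhtar [9], whose quasi-static feedback (QSF) gives exponential path following and point stabilization for the faulty SPS at every cable length. Their analysis leaves the signs of the thrusts to a separate check. We show that at one length no exponentially stabilizing controller can pass that check at hover.

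Several of our tools come from elsewhere. Real left eigenvectors as obstructions to positive control go back to Brammer [10], and Lipschitz stabilization under such constraints was studied by Smirnov [11]. Critical lengths are familiar for the Korteweg–de Vries equation [12]. There, lost directions are recovered by power series expansion [13], and asymptotic stability is obtained from a center manifold [14]. Feedback designs based on quadratic and cubic terms appear in [15]–[17]. Our reorientation step uses the classical controllability argument on compact groups [18].

Under Assumption 1 below, the contributions are the following.

1. **Global parking:** Theorem 5 gives finite-time parking with bounded nonnegative thrusts and positive tension, for every $L$ and every state at which the cable can be taut. No altitude limit is imposed.
2. **Two critical lengths:** Theorem 6 classifies local exponential stabilizability for all $L$ and gives stabilizing feedback in every case.
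3. **Sharp laws near resonance:** Theorem 7 gives matching bounds on local parking time and cost, uniformly as $L\to L^*$.

We are not aware of an earlier identification of these lengths. Sections II and III give the model and the problem. Section IV constructs parking motions, Section V treats stability, and Section VI evaluates the lengths for the vehicle of [9].

## II. Modeling

We use the model of [9], with $e_3$ pointing down. Let $p$ be the payload position, $q\in\mathbb S^2$ the direction from the UAV to the payload, and $\omega\perp q$ the angular velocity of the cable. The UAV has attitude $R=[b_1\ b_2\ b_3]$ and body rate $\Omega$. With UAV mass $m_q$, payload mass $m_p$, and $M=m_q+m_p$,

$$
\begin{aligned}
\ddot p&=ge_3-\frac{\mathcal T}{m_p}q, & \mathcal T&=\frac{m_p}{M}\big(m_qL\|\omega\|^2+u_t\langle b_3,q\rangle\big),\\
\dot q&=\omega\times q, & \dot\omega&=\frac{u_t}{m_qL}\,q\times b_3,\\
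\dot R&=R\hat\Omega, & \dot\Omega&=J^{-1}(\tau-\Omega\times J\Omega)-k_\Omega\Omega .
\end{aligned}\tag{1}
$$

Here $\mathcal T$ is the cable tension, and $J=\mathrm{diag}(J_j)$ and $k_\Omega=\mathrm{diag}(k_j)$ are positive definite. Rotor 2 has failed, so

$$
u_t=f_1+f_3+f_4,\qquad \tau=\mathrm{col}\big(\ell f_4,\ \ell(f_3-f_1),\ c_d(f_1+f_3-f_4)\big),
$$

where $\ell>0$ is the arm length and $c_d>0$ is the drag-to-thrust ratio. A motion is *admissible* if the thrusts are piecewise continuous, $0\le f_j\le\bar f$, and $\mathcal T$ has a positive lower bound on each compact time interval.

**Assumption 1.** $\bar f>Mg/2$ and $J_2\ne J_3$.

Define the spin rate, pendulum frequency, critical length, and detuning by

$$
r=\frac{c_dMg}{J_3k_3},\qquad \nu=\sqrt{\frac{Mg}{m_qL}},\qquad L^*=\frac{Mg}{m_qr^2},\qquad \Delta=\frac{L^*}{L}-1 .
$$

Thus $\nu^2=r^2(1+\Delta)$.

Suppose that $p\equiv p^*$ along an admissible motion. Then (1) forces $q=b_3=e_3$, $u_t=Mg$, and $\Omega_1=\Omega_2=0$. Hence $f_4=0$, $f_1=f_3=Mg/2$, and $\dot\Omega_3=-k_3(\Omega_3-r)$. We call this motion, with $\Omega_3=r$, *hover at $p^*$*. It is the only steady way to keep the payload still.

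Near hover, write $R=R_z(\psi)R_y(\theta)R_x(\phi)$. The displacement of the center of mass is $y=p-p^*-(m_qL/M)(q-e_3)$, and (1) gives

$$
\ddot y=ge_3-\frac{u_t}{M}b_3,\qquad \ddot q=\frac{u_t}{m_qL}\big(b_3-\langle b_3,q\rangle q\big)-\|\dot q\|^2q. \tag{2}
$$

For $w\in\mathbb R^3$, let $[w]=e^{-i\psi}(w_1+iw_2)$. Set

$$
X=[y],\quad V=[\dot y],\quad Q=[q],\quad P=[\dot q],\quad n=[b_3],\quad W=\Omega_1+i\Omega_2,
$$

and $z=y_3$, $s=\Omega_3-r$. The state modulo heading is

$$
x=(X,V,Q,P,n,W;\ z,\dot z,s)\in\mathbb C^6\times\mathbb R^3=\mathbb R^{15},
$$

and hover is $x=0$. We call the complex entries *horizontal* and the real entries *vertical*. As inputs we take

$$
u_1=\frac{u_t}{Mg}-1,\qquad u_2=\dot\Omega_2,\qquad u_3=\frac{\ell f_4}{J_1}.
$$

This is a smooth invertible input transformation. For small $(x,u)$, the thrust and tension constraints reduce to $u_3\ge0$.

We have $\dot\psi=(\Omega_2\sin\phi+\Omega_3\cos\phi)/\cos\theta=r+s+O(\|x\|^2)$ and $\dot b_3=\Omega_2b_1-\Omega_1b_2$. With $D=d/dt+i(r+s)$, it follows that

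$$
\begin{aligned}
DX&=V+O_3, & DV&=-g(1+u_1)n+O_3,\\
DQ&=P+O_3, & DP&=\nu^2(1+u_1)\big(n-\langle b_3,q\rangle Q\big)+O_3,\\
Dn&=-iW+O_3, & \dot\Omega_1&=-k_1\Omega_1-\alpha(r+s)\Omega_2+u_3,\\
\dot\Omega_2&=u_2, & \ddot z&=g-g(1+u_1)\chi,\\
&& \dot s&=-k_3s+k_3ru_1-\tfrac{2c_dJ_1}{\ell J_3}u_3+\tfrac{J_1-J_2}{J_3}\Omega_1\Omega_2 .
\end{aligned}\tag{3}
$$

Here $\alpha=(J_3-J_2)/J_1\neq0$ and $\chi=\sqrt{1-|n|^2}$. Each $O_3$ is a smooth function of $x$ alone, of size $O(\|x\|^3)$. We write the linearization of (3) as

$$
\dot x=Ax+B_1u_1+B_2u_2+B_3u_3. \tag{4}
$$

## III. Problem Formulation

Hover is *exponentially stable* under a controller if there are $\Gamma,\lambda>0$ such that, for all small $x(0)$ and all headings,

$$
\|x(t)\|\le\Gamma e^{-\lambda t}\|x(0)\|,\qquad t\ge0. \tag{5}
$$

A *static feedback* is a function of $(x,\psi)$, defined near hover, whose values satisfy the thrust and tension constraints.

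**Problem 1** (Fault-tolerant parking). Given $p^*$ and $L$, and under Assumption 1:

- **G1** Find the states that admissible motions can bring to hover at $p^*$.
- **G2** Decide whether (5) is achievable, and by how regular a feedback.
- **G3** Quantify parking time and cost near any length at which (5) is not achievable.

**Remark 1.** The point-stabilizing QSF of [9, Remark 3] does not settle G2. Translate the hovering SPS slightly along the path, and choose the heading so that $b_2$ is tangent to the path. At this state, the horizontal part of $p^{(6)}$ is $g\nu^2(\tau_1b_2/J_1-\tau_2b_1/J_2)$. The QSF makes its tangential component a nonzero multiple of the offset. For one sign of the offset, it therefore commands $f_4<0$.

## IV. Solution Using the Spin–Swing Coupling

Our approach isolates one scalar, which measures a component of the swing that rotates with the UAV. Let

$$
\kappa=k_1-i\alpha r,\qquad S=i(n-Q)-P/r,\qquad a(x)=\Omega_1+\mathrm{Re}(\kappa S).
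$$

We also use

$$
\beta=\mathrm{Im}(\kappa S)-\alpha\Omega_2,\qquad \gamma=\mathrm{Re}\big(\kappa(n-\langle b_3,q\rangle Q)\big).
$$

**Lemma 1.** Along (3),

$$
\dot a=u_3+s\beta-r\big(\Delta+(1+\Delta)u_1\big)\gamma+O_3. \tag{6}
$$

Moreover, there is a smooth function $\tilde a=a+O(\|x\|^2)$ such that

$$
\dot{\tilde a}\ge-C\|x\|\big(\|x\|+|\Delta|\big) \tag{7}
$$

for small $x$, for $|\Delta|\le1/2$, and for all inputs with $f_4\ge0$, regardless of their size. The constants are independent of $\Delta$.

*Proof.* Since $irS=-r(n-Q)-iP$, equations (3) give

$$
\dot S=W-isS+r(n-Q)-r(1+\Delta)(1+u_1)\big(n-\langle b_3,q\rangle Q\big)+O_3 .
$$

The term $\mathrm{Re}(\kappa W)=k_1\Omega_1+\alpha r\Omega_2$ cancels the linear drift of $\dot\Omega_1$. As $\langle b_3,q\rangle=1+O(\|x\|^2)$, we obtain (6).

Next, substitute $u_1=-\ddot z/(g\chi)+\chi^{-1}-1$ in (6), and put

$$
\tilde a=a-\frac{r(1+\Delta)}{g}\,\frac{\dot z\,\gamma}{\chi}.
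$$

The terms in $\ddot z$ cancel, leaving

$$
\dot{\tilde a}=u_3+s\beta-r\Delta\gamma-\frac{r(1+\Delta)}{g}\,\dot z\,\frac{d}{dt}\Big(\frac{\gamma}{\chi}\Big)+O(\|x\|^3).
$$

The function $\gamma/\chi$ depends only on $(n,Q)$. By (3), its derivative contains no input and is $O(\|x\|)$. This proves (7). ∎

For $\xi\in\mathbb C$, let $x^\xi$ be the state with $Q=\xi/\kappa$, $P=irQ$, and all other entries zero. At $L=L^*$ we have $Ax^\xi=0$. At $x^\xi$,

$$
a=2\,\mathrm{Im}\,\xi,\qquad \beta=-2\,\mathrm{Re}\,\xi,\qquad \gamma_{\rm lin}=-\mathrm{Re}\,\xi, \tag{8}
$$

where $\gamma_{\rm lin}$ is the linear part of $\gamma$. We write $x^\circ=x^{(i-1)/2}$, so that $a(x^\circ)=1$.

Let $\mathcal R$ be the reachable subspace of (4) with $u_3=0$.

**Lemma 2.** If $L\notin\{L^*/4,L^*\}$, then $\mathcal R=\mathbb R^{15}$. If $L=L^*$, then $\mathcal R=\ker a$. If $L=L^*/4$, then $\mathcal R=\ker\zeta$ for a surjective real-linear map $\zeta:\mathbb R^{15}\to\mathbb C$ satisfying $\dot\zeta=ir\zeta+u_3$ along (4).

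*Proof.* With $u_3=0$, the horizontal and vertical parts of (4) decouple. The vertical part, $\ddot z=-gu_1$ and $\dot s=-k_3s+k_3ru_1$, is controllable.

For $Y=\mathrm{col}(X,V,Q,P,n)$, we have

$$
\dot Y=(N-ir)Y-iWe_5,\qquad NY=\mathrm{col}\big(V,-gn,P,\nu^2(n-Q),0\big).
$$

Up to scale, the left eigenvectors of $N$ are $(0,0,0,0,1)$ for the eigenvalue $0$, and $(0,0,\pm i\nu,1,\mp i\nu)$ for $\pm i\nu$. All have a nonzero last entry.

A horizontal left eigenvector of $A$ that annihilates $B_2$ is a functional $\zeta=l_+Y+l_-\bar Y+l_0\Omega_1$. Let $\lambda$ be its eigenvalue and $d_\pm$ the last entries of $l_\pm$. Comparing coefficients in $\dot\zeta=\lambda\zeta$ gives

$$
l_\pm N=(\lambda\pm ir)l_\pm,\qquad 2d_\pm=\big(\alpha r\pm i(\lambda+k_1)\big)l_0. \tag{9}
$$

If $l_0=0$, then $l_\pm=0$. So we normalize $l_0=1$.

Since $d_++d_-=\alpha r\ne0$, one of $l_\pm$ is nonzero, and hence $\lambda$ is purely imaginary. Then $\mathrm{Im}(2d_\pm)=\pm k_1\neq0$, so both are nonzero. Therefore both $\lambda+ir$ and $\lambda-ir$ lie in $\{0,\pm i\nu\}$. This leaves two cases:

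$$
\nu=r,\ \lambda=0,\qquad\text{or}\qquad \nu=2r,\ \lambda=\pm ir .
$$

They correspond to $L^*$ and $L^*/4$. For all other lengths, the Hautus test gives $\mathcal R=\mathbb R^{15}$.

In either exceptional case, (9) determines exactly one $\zeta$ with $\lambda=i(\nu-r)$, and $\dot\zeta=\lambda\zeta+u_3$. By (6), it equals $a$ when $\nu=r$.

It remains to exclude generalized eigenvectors. Consider the free swing $Q=Q_0e^{\lambda t}$, $P=i\nu Q$, with all other entries zero. For suitable $Q_0$, the functional $\zeta$ is nonzero on it. This follows from (8) when $\nu=r$, and from the listed eigenvectors when $\nu=2r$. A functional $\zeta'$ with $\dot\zeta'=\lambda\zeta'+\zeta$ would be unbounded along this bounded solution, so none exists. Hence $\zeta$ and $\bar\zeta$ span the complexified annihilator of $\mathcal R$. They are independent when $\lambda=ir$. ∎

At $L^*$, the linearization gives $\dot a=u_3\ge0$, so $a$ cannot decrease to first order. It can decrease to second order, because a sustained change of thrust shifts the spin rate twice as much as the pendulum frequency. The next lemma uses this effect to attain the order allowed by (7).

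**Lemma 3.** There are positive constants $T,\sigma_0,\Delta_0,C_0$, together with $\Lambda\ge1$ and $c\in(0,1/2]$, with the following property. Suppose that

$$
|\Delta|\le\Delta_0,\qquad \Lambda(\|x_0\|+\|x_1\|)\le\sigma\le\sigma_0,\qquad a(x_0)-a(x_1)\le c\,\sigma(\sigma+|\Delta|).
$$

Then an admissible motion joins $x_0$ to $x_1$ in time $T$, with $\|x\|+\|u\|\le C_0\sigma$.

*Proof.* We first construct a solution $(\bar x,\bar u)$ of (4) at $L^*$ with $\bar u_3=0$ and $\bar x(0)=\bar x(T)=0$. Let $\bar\beta$ and $\bar\gamma$ denote $\beta$ and $\gamma_{\rm lin}$ along it.

By (8) and Lemma 2, $x^1\in\mathcal R$. Choose $\bar u_2$ to take the horizontal state to $x^1$ during $[0,1]$, keep it there during $[1,T-1]$, and return it to zero. Since $\bar\gamma=-1$ on the middle interval, we can fix $T$ so large that

$$
I_1:=-r\int_0^T\bar\gamma\,dt>0 .
$$

For any $\varphi\in C_c^\infty(0,T)$, the vertical equations are solved by

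$$
\bar s=\ddot\varphi,\qquad \bar u_1=\frac{\dot{\bar s}+k_3\bar s}{k_3r},\qquad \bar z=-\frac{g(\dot\varphi+k_3\varphi)}{k_3r}.
$$

Integration by parts gives

$$
I_2:=\int_0^T(\bar s\bar\beta-r\bar u_1\bar\gamma)\,dt=\int_0^T\ddot\varphi\,G\,dt,\qquad G=\bar\beta-\bar\gamma+\dot{\bar\gamma}/k_3 .
$$

The function $G$ is linear in the horizontal state. It is therefore continuous and vanishes at $0$ and $T$. By (8), it equals $-1$ on $[1,T-1]$. Thus $G$ is not affine in time, and we can choose $\varphi$ with $I_2=-1$.

Now choose inputs $u^1,\dots,u^{14}$, with zero third component, that steer (4) at $L^*$ from zero to a basis of $\ker a$ in time $T$. Apply to (3) the input

$$
u=\varsigma\bar u+\sum_{j=1}^{14}\eta_ju^j+\mathrm{col}(0,0,\mu/T).
$$

The endpoint is smooth in $(x_0,\Delta,\varsigma,\eta,\mu)$. Its derivative in $(\eta,\mu)$ is invertible at the origin, because $\mu$ changes $a$ at unit rate. The implicit function theorem therefore solves $x(T)=x_1$ by smooth functions $\eta,\mu$ of $(x_0,x_1,\Delta,\varsigma)$. They vanish when $x_0=x_1=0$ and $\varsigma=0$. We must arrange $\mu\ge0$.

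First let $x_0=x_1=0$, and put $h=|\varsigma|+|\Delta|$. Since $\bar x(T)=0$, we have $(\eta,\mu)=O(|\varsigma|h)$ and $(x,u)=\varsigma(\bar x,\bar u)+O(|\varsigma|h)$. Integrating (6) yields

$$
\mu=\varsigma^2-I_1\Delta\varsigma+O(|\varsigma|h^2).
$$

Also by (6), the differential of $\mu$ in $(x_0,x_1)$ at the origin is $a(x_1)-a(x_0)$. Hence, for general endpoints and $\rho=\|x_0\|+\|x_1\|$,

$$
\mu=a(x_1)-a(x_0)+\varsigma^2-I_1\Delta\varsigma+O\big(\rho(\rho+h)+|\varsigma|h^2\big).
$$

Take $\varsigma=\pm\sigma$ with $\Delta\varsigma\le0$, and set $2c=\min(1,I_1)$. Then $\varsigma^2-I_1\Delta\varsigma\ge2c\sigma h$. The remainder is at most $C(\Lambda^{-1}+\sigma_0+\Delta_0)\sigma h$, which is below $c\sigma h$ for large $\Lambda$ and small $\sigma_0,\Delta_0$. Thus $\mu\ge0$. Finally, $(x,u)=O(\rho+\sigma)=O(\sigma)$, so the motion is admissible for small $\sigma_0$. ∎

**Lemma 4.** For each $L$, there is $T>0$ such that every small $x_0$ can be brought to zero in time $T$ by an admissible motion with $\|x\|+\|u\|=O(\|x_0\|^{1/2})$.

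*Proof.* At $L^*$, apply Lemma 3 with $x_1=0$ and $\sigma$ a large multiple of $\|x_0\|^{1/2}$.

Otherwise, let $T=2\pi/r$. By Lemma 2, the input $u_3\equiv1$ takes (4) from zero into $\mathcal R$ at time $T$. It can therefore be completed to an input $\bar u$ that returns (4) to zero. Lemma 2 also shows that (4) is controllable when the sign of $u_3$ is ignored. Choose bounded inputs $u^1,\dots,u^{15}$ that reach a basis, and set $u=\sigma\bar u+\sum\eta_ju^j$. The implicit function theorem gives $x(T)=0$ with $\eta=O(\|x_0\|+\sigma^2)$. Hence $u_3\ge\sigma-C(\|x_0\|+\sigma^2)$. This is nonnegative for $\sigma=2C\|x_0\|$ and small $x_0$, and then $(x,u)=O(\|x_0\|)$. ∎

We can now settle G1. If $\omega=0$ and $\langle b_3,q\rangle\le0$, no nonnegative thrust gives positive tension. These turn out to be the only states that cannot be parked.

**Theorem 5.** Let Assumption 1 hold, and let $L>0$ and $p^*\in\mathbb R^3$. Every state of (1) with $\omega\neq0$ or $\langle b_3,q\rangle>0$ can be brought to hover at $p^*$ in finite time by an admissible motion.

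*Proof.* The variables $(R,\Omega,q,\omega)$ evolve independently of $(p,\dot p)$, and the tension does not involve $(p,\dot p)$. Let

$$
\mathcal H=\{b_3=q=e_3,\ \Omega=re_3,\ \omega=0\}.
$$

Call $(R,\Omega,q,\omega)$ *bad* if no admissible motion takes it to $\mathcal H$. By Lemma 4, a neighborhood of $\mathcal H$ contains no bad state. Continuous dependence then shows that the bad set is closed. It is also invariant under admissible motions.

Let $\mathcal S$ be the set of nonzero $\omega$ that occur in bad states. Steps 1–4 show that $\mathcal S$ is empty. We use the estimate from [9, Lemma 2]: for some $C,\lambda>0$,

$$
\|\Omega(t)\|\le Ce^{-\lambda t}\|\Omega(0)\|+C\sup\|\tau\|. \tag{10}
$$

*Step 1: rotors off.* Start from a bad state with $\omega\ne0$ and apply zero thrust. Then $\omega$ is constant, the tension is positive, and $q$ runs around a great circle. By (10), $\Omega\to0$ exponentially, so $R$ converges to some $R_\infty$. By closedness, $(R_\infty,0,q,\omega)$ is bad for every unit $q\perp\omega$.

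*Step 2: slow reorientation.* Start from a bad state $(R_0,0,q,\omega_0)$ with $\omega_0\ne0$. Run only rotor $j\in\{1,3\}$, at thrust $\epsilon$, for time $t_1/\epsilon$. By (10), $\Omega=O(\epsilon)$, so the gyroscopic term is $O(\epsilon^2)$. Consequently,

$$
\Omega=\epsilon w_j+O\big(\epsilon e^{-t\min_l k_l}+\epsilon^2\big),\qquad w_{1},w_3=(Jk_\Omega)^{-1}\mathrm{col}(0,\mp\ell,c_d).
$$

The final attitude is thus $R_0\exp(t_1\hat w_j)+O(\epsilon)$. Since $\omega\times\dot q=-\|\omega\|^2q$, we also have

$$
\frac{d}{dt}\left(\omega+\frac{\epsilon}{m_qL}\,\frac{(\omega\times q)\times b_3}{\|\omega\|^2}\right)=O(\epsilon^2)
$$

as long as $\|\omega-\omega_0\|\le\|\omega_0\|/2$. For small $\epsilon$, it follows that $\omega=\omega_0+O(\epsilon)$ throughout, and that the tension stays positive.

Letting $\epsilon\to0$ along a subsequence gives a bad state with attitude $R_0\exp(t_1\hat w_j)$, $\Omega=0$, and $\omega=\omega_0$. Rotations about the nonparallel axes $w_1,w_3$ generate $SO(3)$. Together with Step 1, this shows that $(R,0,q,\omega)$ is bad for all $\omega\in\mathcal S$, all $R$, and all unit $q\perp\omega$. In particular, $\mathcal S$ is closed in $\mathbb R^3\setminus\{0\}$.

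*Step 3: thrust pulses.* Given $\omega\in\mathcal S$ and a unit vector $d$, choose $q$ orthogonal to both, and choose $R$ with $b_3=d\times q$. Then $q\times b_3=d$ and $\langle b_3,q\rangle=0$. A short pulse $f_1=\bar f$ is admissible and gives

$$
\omega+\frac{\bar f\,t}{m_qL}\,d+O(t^2)\in\mathcal S .
$$

Hence no point outside $\mathcal S$ has a nearest point in $\mathcal S$. But if $\mathcal S$ had a nonzero boundary point, nearby outside points would have nearest points, by relative closedness. Since $\mathbb R^3\setminus\{0\}$ is connected, $\mathcal S$ is either empty or all of it.

*Step 4: spinning up.* Start from $(I,0,e_3,\delta e_1)$ with $f_1=f_3=Mg/2$ and $f_4=0$. Then $b_3\equiv e_3$, $\Omega\to re_3$, and

$$
\tfrac12\|\omega\|^2+\nu^2(1-q_3)\equiv\tfrac12\delta^2 .
$$

For small $\delta>0$, this motion is admissible and enters the neighborhood of $\mathcal H$ that contains no bad state. By Step 2, $\delta e_1\notin\mathcal S$. Therefore $\mathcal S$ is empty.

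If instead $\omega=0$ and $\langle b_3,q\rangle>0$, a short pulse of rotor 1 is admissible. It makes $\omega$ nonzero at some time. Otherwise $b_3\equiv q$ would be constant, forcing $\tau_2=0$. Thus every state in the theorem can reach $\mathcal H$.

*Step 5: translation.* System (1) is invariant under adding an affine function of time to $p$. Lemma 4 therefore gives motions from $\mathcal H$ to $\mathcal H$ that send

$$
(y,\dot y)\ \longmapsto\ \big(y-d+T(\dot y-d'),\ \dot y-d'\big)
$$

for any $(d,d')$ in a fixed ball about zero. Finitely many such motions cancel the velocity, and finitely many more cancel the position. ∎

**Remark 2.** The inertia assumption cannot be dropped from Theorem 5. If $J_2=J_3$, then $\dot\Omega_1\ge-k_1\Omega_1$, so a positive $\Omega_1$ never reaches zero. The proof also uses long periods of nearly free fall and gives no bound on the altitude lost.

## V. Stability Analysis

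We use the following center manifold facts [19, Theorems 1–3]. Consider a smooth system whose linearization at an equilibrium has no eigenvalue with positive real part. It has a local invariant manifold, of any prescribed finite smoothness, tangent to the center subspace. A tangent graph that satisfies the invariance equation with an error of order $j>1$ approximates this manifold to order $j$. If the reduced system is asymptotically stable, so is the full system, and each nearby solution approaches a reduced solution exponentially.

**Theorem 6.** Let Assumption 1 hold.

1. If $L\notin\{L^*/4,L^*\}$, a smooth static feedback with $f_4\equiv0$ achieves (5).
2. If $L=L^*/4$, a Lipschitz static feedback achieves (5), but no $C^1$ static feedback does.
3. If $L=L^*$, no controller with $f_4\ge0$ achieves (5). More precisely, fix $\Gamma,\lambda,\vartheta>0$ and suppose that every small $x_0$ starts a motion with $f_4\ge0$ and
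$$
\|x(t)\|\le\Gamma e^{-\lambda t}\|x_0\|^\vartheta .
$$
Then $\vartheta\le1/2$. The exponent $1/2$ is attained by admissible motions.
4. At both critical lengths, a smooth static feedback makes hover locally asymptotically stable, with $\|x(t)\|=O(t^{-1/2})$.

*Proof.* Fix $K$ such that $A+[B_1\ B_2]K$ is Hurwitz on $\mathcal R$.

*Part 1.* By Lemma 2, it suffices to take $(u_1,u_2)=Kx$ and $u_3=0$.

*Part 2.* Take $(u_1,u_2)=Kx$ and $u_3=\max(0,-\mathrm{Re}\,\zeta)$. Along (4),

$$
\frac{d}{dt}|\zeta|^2=-2u_3^2 .
$$

No nonzero solution of $\dot\zeta=ir\zeta$ stays in a half-plane, so LaSalle's principle gives $\zeta\to0$. The component of $x$ in $\mathcal R$ obeys a Hurwitz system driven by terms of size $O(|\zeta|)$. Thus (4) in closed loop is asymptotically stable. Its vector field is Lipschitz and positively homogeneous, so $\|x(t_1)\|\le\|x(0)\|/4$ for some fixed $t_1$. The nonlinear closed loop differs by $O(\|x\|^2)$. For small $x(0)$, Gronwall's inequality gives $\|x\|\le C\|x(0)\|$ on $[0,t_1]$ and $\|x(t_1)\|\le\|x(0)\|/2$. Iteration proves (5).

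Conversely, suppose that a $C^1$ static feedback achieves (5). Hover is then invariant, so $u=0$ at $x=0$. The nonnegative function $u_3$ has a minimum there. Hence $u_3=o(\|x\|)$ and $u=O(\|x\|)$, uniformly in $\psi$. It follows that $\dot\zeta=ir\zeta+o(\|x\|)$. Integrating $e^{-irt}\zeta$ and using (5) gives $|\zeta(x_0)|=o(\|x_0\|)$. This is impossible for a nonzero linear map.

*Part 3.* Integrating (7) with $\Delta=0$ gives

$$
a(x_0)\le C\|x_0\|^2+C\int_0^\infty\|x\|^2dt\le C\|x_0\|^2+C'\|x_0\|^{2\vartheta}.
$$

Taking $x_0=\delta x^\circ$ with $\delta\downarrow0$ forces $\vartheta\le1/2$. The motions of Lemma 4, followed by hover, attain $\vartheta=1/2$.

*Part 4.* At $L^*$, take

$$
(u_1,u_2)=K\big(x-a(x)x^\circ\big),\qquad u_3=0 .
$$

The closed-loop linearization is Hurwitz on $\ker a$ and vanishes on $x^\circ$. At $x=ax^\circ$, we have $u=0$, $\dot\psi=r$, and $\|\dot q\|=r|Q|$. By (2) and (3), the only nonzero component of the vector field there is

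$$
\dot P=r^2(1-q_3-|Q|^2)Q=-\tfrac12r^2|Q|^2Q+O(a^5).
$$

Hence the center manifold is $x=ax^\circ+O(a^3)$. The equation for $a$ has no linear term, so this correction changes it only by $O(a^4)$. Using $\kappa Q=a(i-1)/2$, we obtain the reduced equation

$$
\dot a=\frac r2|Q|^2\,\mathrm{Re}(\kappa Q)+O(a^4)=-\frac{r}{8|\kappa|^2}\,a^3+O(a^4).
$$

It is asymptotically stable, with decay $O(t^{-1/2})$.

At $L^*/4$, take $(u_1,u_2)=Kx$ and $u_3=|\zeta|^2(1-k_0\,\mathrm{Re}\,\zeta)^2$. The center manifold is a graph over $\zeta$, and its Taylor polynomial of degree two does not depend on $k_0$. Through degree three, $k_0$ therefore enters the reduced equation only as $-k_0|\zeta|^2(\zeta+\bar\zeta)$. Of these two monomials, only $|\zeta|^2\zeta$ is resonant. The radial part of the normal form is thus

$$
\dot\varrho=(c_*-k_0)\varrho^3+O(\varrho^4),
$$

with $c_*$ independent of $k_0$. Any $k_0>c_*$ proves the claim. ∎

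**Remark 3.** Part 3 concerns motions, so it covers dynamic, time-varying, discontinuous, and predictive controllers. It holds even if $f_1$ and $f_3$ are unbounded and reversible. It would fail if $f_4$ were reversible, since (4) would then be controllable. The obstruction needs both the resonance and the sign constraint.

The resonance also affects nearby lengths. For $|\Delta|\le1/2$, integrate (7) from $x_0=\delta x^\circ$ and let $\delta\downarrow0$. This shows that any constants in (5) satisfy $\lambda\le C\,\Gamma|\Delta|$.

To obtain two-sided bounds, fix a small $\varepsilon_0>0$. For $\varepsilon\le\varepsilon_0$, let $t_\varepsilon(x_0)$ be the infimum of the durations of admissible motions from $x_0$ to zero with $\|x\|\le\varepsilon$. Also let

$$
\mathcal E(x_0)=\inf\int_0^\infty\big(\|x\|^2+\|u\|^2\big)\,dt,
$$

where the infimum is over admissible motions from $x_0$ with $\|x\|\le\varepsilon_0$ and $x(t)\to0$. Write $a_+=\max(a(x_0),0)$.

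**Theorem 7.** Let Assumption 1 hold. There are $\varepsilon_0,\Delta_0,c_0>0$ such that, whenever $|\Delta|\le\Delta_0$, $0<\varepsilon\le\varepsilon_0$, and $\|x_0\|\le c_0\varepsilon$,

$$
1+t_\varepsilon(x_0)\asymp1+\frac{a_+}{\varepsilon(\varepsilon+|\Delta|)},\qquad
\mathcal E(x_0)\asymp\|x_0\|^2+\frac{a_+^2}{a_++|\Delta|}.
$$

The last quotient is read as zero when $a_+=0$. The symbol $\asymp$ denotes upper and lower bounds with positive constants independent of $x_0$, $\varepsilon$, and $\Delta$.

*Proof.* *Time.* For a parking motion of duration $t_1$ with $\|x\|\le\varepsilon$, inequality (7) gives

$$
a_+\le C\varepsilon^2+Ct_1\varepsilon(\varepsilon+|\Delta|).
$$

This is the lower bound. For the upper bound, set

$$
\sigma=\frac{\varepsilon}{C_0},\qquad j_*=1+\left\lfloor\frac{a_+}{c\,\sigma(\sigma+|\Delta|)}\right\rfloor .
$$

For small $\varepsilon_0$ and $c_0$, Lemma 3 joins the successive points $(1-j/j_*)x_0$, $0\le j\le j_*$, while keeping $\|x\|\le\varepsilon$. The total time is $j_*T$.

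*Cost, lower bound.* Since (3) is affine in $u$, we have $\frac{d}{dt}\|x\|^2\ge-C(\|x\|^2+\|u\|^2)$. Hence $\|x_0\|^2\le C\mathcal E(x_0)$.

Let $\Psi(w)=w^2/(w+|\Delta|)$ for $w>0$, and $\Psi(w)=0$ otherwise. This function is nondecreasing and 1-Lipschitz, and $|\Delta|\Psi'(w)\le2|w|$. By (7), almost everywhere,

$$
\frac{d}{dt}\Psi(\tilde a)\ge-C\|x\|^2-2C|\tilde a|\,\|x\|\ge-C'\|x\|^2 .
$$

Integration gives $\Psi(\tilde a(x_0))\le C'\mathcal E(x_0)$. Since $\Psi(a(x_0))\le\Psi(\tilde a(x_0))+C\|x_0\|^2$, the lower bound follows.

*Cost, upper bound.* First use Lemma 3 to go from $x_0$ to $a_+x^\circ$. No decrease of $a$ is required, so we may take $\sigma=O(\|x_0\|)$. The cost is $O(\|x_0\|^2)$. If $a_+=0$, we are done.

Otherwise, we may assume $a_++|\Delta|\le1$. Define

$$
a_0=a_+,\qquad a_{j+1}=a_j-c\,a_j(a_j+|\Delta|).
$$

This sequence decreases to zero. Lemma 3, with $\sigma=\max(1,2\Lambda\|x^\circ\|)\,a_j$, joins $a_jx^\circ$ to $a_{j+1}x^\circ$ at cost $O(a_j^2)$. For small $c_0$, all these motions satisfy $\|x\|\le\varepsilon_0$. Finally,

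$$
\sum_{j\ge0}a_j^2=\sum_{j\ge0}\frac{a_j\,(a_j-a_{j+1})}{c\,(a_j+|\Delta|)}\le\frac{a_+^2}{c\,(a_++|\Delta|)} .
$$

This proves the upper bound. ∎

Theorems 5, 6, and 7 settle G1, G2, and G3, respectively.

## VI. Example

The vehicle of [9] has $m_q=1.8$ kg, $m_p=0.4$ kg, $J=\mathrm{diag}(0.03,0.03,0.09)$ kg·m², $c_d=0.01$ m, and $k_j=2.4389$ s⁻¹. With $g=9.81$ m/s², Assumption 1 holds for $\bar f\ge10.8$ N. Direct evaluation gives

$$
r\approx0.983\ \text{rad/s},\qquad L^*/4\approx3.10\ \text{m},\qquad L^*\approx12.4\ \text{m}.
$$

The 1.5 m cable used in [9] falls under Part 1 of Theorem 6, so two rotors suffice for local exponential stabilization.

At $L^*$, compare the initial states $\delta x^\circ$ and $-\delta x^\circ$ for small $\delta>0$. They describe the same circular swing, half a turn apart relative to the UAV. By Theorem 7, removing the first costs order $\delta$, while removing the second costs order $\delta^2$. If the state must stay within a fixed large multiple of $\delta$, the first takes time of order $1/\delta$ and the second takes bounded time.

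## VII. Conclusions

For model (1) under Assumption 1, three nonreversible rotors can park the payload from every state at which the cable can be taut, given unlimited airspace. Local exponential stabilization requires a nonsmooth static feedback when the pendulum frequency is twice the spin rate, and is impossible when the two are equal. Near the latter resonance, one signed swing coordinate determines the additional time and cost of parking. Payload drag, which would damp the resonant mode, and parking under an altitude limit are not covered by these results.
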